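# A SHORT PROOF OF REGRET RATES FOR $\epsilon$-GREEDY STRATEGIES IN NONPARAMETRIC BANDITS WITH DELAYED REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When rewards are delayed, a bandit algorithm must learn from a sample whose size is random. We give a short, joint proof of the finite-time regret bounds stated for two $\epsilon$-greedy strategies with Nadaraya-Watson estimation and unbounded delays. One exponential moment calculation controls the noise and the local sample size together. We recover the stated constants and confidence levels under conditions that the original proof uses but its statements omit. Counterexamples show that, read without these conditions, the original statements are false.

## 1 INTRODUCTION

In a contextual bandit problem, a learner sees a covariate, picks an arm, and earns a reward whose mean depends on both. In applications such as treatment allocation, many further decisions may be needed before that reward is known. An $\epsilon$-greedy strategy plays the arm that looks best on the available data, and reserves a small probability for each of the others.

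Without delays, Auer et al. (2002) give a finite-time analysis of such strategies in the absence of covariates. Yang & Zhu (2002) prove consistency with nonparametric estimation, and Qian & Yang (2016) obtain regret bounds for kernel estimation. Delays are treated in general by Joulani et al. (2013), for kernel bandits by Vakili et al. (2023), and more recently for Lipschitz bandits by Liu et al. (2026). Arya & Yang (2020; 2021) prove consistency of nonparametric $\epsilon$-greedy strategies under delays.

The closest work is the manuscript *Regret rates for $\epsilon$-greedy strategies for non-parametric bandits with delayed rewards*, which we call RR. Its Theorems 1 and 2 extend the analysis of Qian & Yang (2016) to unbounded delays. We know of no other proof of these bounds.

**Contribution:** We derive both theorems from two short lemmas. RR bounds in turn the number of observed rewards, the number near the current covariate, and the number of those belonging to one arm. It then reindexes the sample by stopping times and applies Bernstein's inequality for each possible sample size. Our proof never bounds a local count. Each round with an observed reward shrinks one exponential moment by a fixed factor, and we multiply these factors.

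The statements in RR need two repairs.

- Its proofs assume some regularity of the tuning sequences. We state a weaker form of this as Assumption 6.
- Its Theorem 1 involves a number $M_\delta$, described as a bound on the waits between rewards but defined by a formula. With the formula alone, the theorem is false. We prove it for $M_\delta$ as described, and also for the formula under the delay condition that RR uses to derive it. We give a further version that needs no $M_\delta$.

Several ingredients are borrowed. The split into estimation and randomization error follows Yang & Zhu (2002) and Qian & Yang (2016). Clearing a random denominator before exponentiating is a device from self-normalized martingales (de la Peña, 1999; Bercu & Touati, 2008). That estimation error matters only where the gap between arms is small is familiar from plug-in classification (Devroye et al., 1996, Chapter 6; Audibert & Tsybakov, 2007) and from Rigollet & Zeevi (2010).

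**Organization:** Sections 2 to 4 give the model, the strategies, the estimator and the assumptions. Section 5 states the results, and Section 6 compares them with RR. All proofs are in the supplementary material.

## 2 PROBLEM SETUP

There are $\ell\ge2$ arms. In round $j$, at a known time $s_j$, the learner sees $X_j\sim P_X$ on $[0,1]^d$ and plays an arm $I_j$. The reward
$$Y_j=f_{I_j}(X_j)+\epsilon_{I_jj}$$
arrives at time $t_j=s_j+d_j$, where $d_j$ is a random delay. Let $\tau_n=\#\{j\le n:t_j\le n\}$. The gap of arm $i$ is $\Delta_i=\max_k f_k-f_i$, and the regret is $R_N=\sum_{n=1}^N\Delta_{I_n}(X_n)$.

As is implicit in the martingale arguments of RR, the vectors $(X_j,\epsilon_{1j},\dots,\epsilon_{\ell j})$ for $j\geq 1$, the delay sequence, and the learner's random draws are mutually independent. Let $\mathcal F_n$ be generated by **all** the delays together with $(X_j,I_j,Y_j)_{j\le n}$. In particular, every $\tau_n$ is $\mathcal F_0$-measurable.

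## 3 THE STRATEGIES

The exploration probabilities $\pi_t>0$ decrease to zero, with $\gamma:=1-(\ell-1)\pi_1>0$. The bandwidths $h_t>0$ tend to zero. We allow real indices, and use the value at $1$ for indices below $1$. The two strategies of RR use
$$p_n=\pi_n\quad(\text{strategy }\eta_1),\qquad p_n=\pi_{\tau_n}\quad(\text{strategy }\eta_2).$$

---

**Algorithm 1** $\epsilon$-greedy allocation under delays

1. Play uniformly at random until every arm has an observed reward. Call this round $m_0$.
2. In each round $n>m_0$, let $\hat i_n$ be the smallest maximizer of $i\mapsto\hat f_{i,n}(X_n)$.
3. Play each $i\ne\hat i_n$ with probability $p_n$, and play $\hat i_n$ otherwise.

---

The sequence $p_n$ is nonincreasing, and $1/\ell\ge\min(\pi_1,\gamma)$. Hence, both during and after initialization,
$$P(I_j=i\mid\mathcal F_{j-1},X_j)\ge\min(p_n,\gamma)\qquad\text{for all } i \text{ and all } j\le n.\tag{1}$$

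## 4 REGRESSION ESTIMATOR

Given $n$, $i$ and $x$, define the window and the local sample
$$U_n(x)=\{x':\|x-x'\|_\infty\le Lh_{\tau_n}\},\qquad J=\{j\le n:t_j\le n,\ I_j=i,\ X_j\in U_n(x)\}.$$
The Nadaraya-Watson estimator is
$$\hat f_{i,n+1}(x)=\frac{\sum_{j\in J}K_jY_j}{\sum_{j\in J}K_j},\qquad K_j=K\Big(\frac{x-X_j}{h_{\tau_n}}\Big).$$
As in RR, all weights are reset to $1$ if $\sum_{j\in J}K_j<c_5|J|$, where $c_5\in(0,1)$ is fixed. If $J$ is empty, we set the estimate to $0$.

### 4.1 ASSUMPTIONS

We begin with the errors, the reward functions and the design.

**Assumption 1.** *For some $v,c>0$, we have $\mathbb E(\epsilon_{ij}\mid X_j)=0$ and $\mathbb E(|\epsilon_{ij}|^r\mid X_j)\le\frac{r!}2v^2c^{r-2}$ for all $i,j$ and all integers $r\ge2$.*

**Assumption 2.** *Each $f_i$ is continuous.*

Put $A=\max_i\sup_x\Delta_i(x)$. We take $A>0$, since otherwise there is no regret.

**Assumption 3.** *$P_X$ has a density that is at least $\underline c>0$ on $[0,1]^d$.*

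Next come the kernel and the delays.

**Assumption 4.** *$0\le K\le c_4$ for some $c_4\ge1$, and $K(u)=0$ when $\|u\|_\infty>L$.*

**Assumption 5.** *The delays are independent, and $\mathbb E\tau_n\ge a_1q(n)$ for large $n$, where $a_1>0$ and $0<q(n)\to\infty$.*

These conditions are part of the model and Assumptions 1–7 of RR. The last assumption links the tuning at $\tau_n$, which the algorithm uses, to the tuning at $q(n)$, which appears in the bounds. Put
$$S_n(t)=th_t^d\pi_n\ \text{ for }\eta_1,\qquad S_n(t)=th_t^d\pi_t\ \text{ for }\eta_2,\qquad S_n=S_n(q(n)).$$

**Assumption 6.** *There is $b\in(0,1]$ such that, for all large $n$, all $t\ge a_1q(n)/2$ and all $m\ge n$,*
$$S_n(t)\ge bS_n,\qquad h_t\le h_{q(n)}/b,\qquad S_m\ge bS_n.$$

RR assumes the first inequality just before its equations (S3.5) and (S4.2). It uses the second, with $b=1$, to bound the bias in those equations. It uses the third, with $b=1$, when it applies (S3.6) and (S4.3) to all later rounds. All three hold if $q$, $h$ and $\pi$ are constant multiples of powers and $S_n\to\infty$.

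## 5 FINITE-TIME RESULTS

**Definition 1.** *The common modulus of continuity is*
$$w(h)=\max_i\sup\{|f_i(x)-f_i(x')|:\|x-x'\|_\infty\le h\}.$$

Write $u_0=\min(1,v/c)$ and
$$\mu_n(x)=\tau_n\min(p_n,\gamma)\,P_X(U_n(x)).$$
Given the delays, $\mu_n(x)$ is a lower bound for the mean size of $J$. The next two lemmas apply to both strategies.

**Lemma 1** (Estimation error). *Under Assumptions 1 and 4, for all $i,n,x$ and $0<u\le u_0$,*
$$P\Big(|\hat f_{i,n+1}(x)-f_i(x)|>w(Lh_{\tau_n})+\frac{c_4v}{c_5}u\ \Big|\ \mathcal F_0\Big)\le4e^{-\mu_n(x)u^2/5}.$$

Fix a horizon $N$ and $0<\delta<1$, and let $\Lambda=\log(12\ell N^2/\delta)$. Define
$$u_n(x)=\sqrt{5\Lambda/\mu_n(x)},\qquad e_n(x)=2\Big(w(Lh_{\tau_n})+\frac{c_4v}{c_5}u_n(x)\Big),$$
except that $e_n(x)=\infty$ when $u_n(x)>u_0$. The largest gap that this error can conceal is
$$g_n(x)=\max\{\Delta_i(x):\Delta_i(x)\le e_n(x)\}.$$

**Lemma 2** (Regret). *Let Assumptions 1, 2 and 4 hold, let $\nu\ge m_0$ be a stopping time, and let $y>0$. With probability at least $1-4\ell Ne^{-\Lambda}-e^{-2y^2/N}$,*
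$$R_N\le A\nu+\sum_{n=\nu+1}^N\Big(\int g_{n-1}\,dP_X+A(\ell-1)p_n\Big)+Ay.$$

The theorems use the following quantities from RR:
$$n_\delta=\min\Big\{n>m_0:\exp\Big(-\frac{3\underline c\,\tilde a(2L)^dS_n}{112}\Big)\le\frac\delta{4\ell N}\Big\},\tag{2}$$
$$B_n=2\Big(w(Lh_{q(n)})+\frac{C_{N,\delta}}{\sqrt{S_n}}\Big),\qquad C_{N,\delta}=\sqrt{\frac{64c_4^2v^2\Lambda}{c_5^2\,\underline c\,(2L)^d}},$$
and $N^*(\delta)=\mathbb E\tau_N+\sqrt{(N/2)\log(1/\delta)}$.

Thus $n_\delta$ is the $n'_\delta$ of RR for $\eta_2$ and its $n''_\delta$ for $\eta_1$. Writing $n\ge m_0$ in (2) does not affect our proofs. RR gives no value for the positive constant $\tilde a$. Here it is any sufficiently small constant, depending on the model and the tuning but not on $N$ or $\delta$.

**Theorem 1** (Strategy $\eta_2$). *Let Assumptions 1–6 hold and let $0<\delta\le1/4$. Let the number $M_\delta>0$ satisfy either of the following.*

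*(a) With probability at least $1-\delta$, no value is taken by $\tau_n$ in more than $M_\delta$ of the rounds $n_\delta<n\le N$.*

*(b) $m=M_\delta/2$ is an integer with*
$$\big(1-a_1q(m)/m\big)^m\le\delta,\tag{3}$$
$$\sum_{j=k+1}^{k+m}P(t_j\le j+m)\ge a_1q(m)\quad\text{for all }k\ge0.\tag{4}$$

*Then, with probability at least $1-32\delta/9$,*
$$R_N(\eta_2)<An_\delta+\sum_{n=n_\delta+1}^NB_n+AM_\delta(\ell-1)\sum_{1\le t\le N^*(\delta)}\pi_t+A\sqrt{\frac N2\log\frac2\delta}.$$
*Without (a) or (b), the same conclusion holds with the third term replaced by $A(\ell-1)\sum_{n=n_\delta+1}^N\pi_{3\mathbb E\tau_n/4}$.*

**Theorem 2** (Strategy $\eta_1$). *Under Assumptions 1–6, with probability greater than $1-2\delta$,*
$$R_N(\eta_1)<An_\delta+\sum_{n=n_\delta+1}^N\big(B_n+A(\ell-1)\pi_n\big)+A\sqrt{\frac N2\log\frac1\delta}.$$

In each bound, the first term pays for the initial rounds and $B_n$ pays for bias and noise. The remaining terms are the cost of exploration and a fluctuation term. The bounds can also be made uniform over the reward functions.

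**Proposition 1.** *Suppose the second inequality of Assumption 6 holds in the form $h_t\le h_{q(n)}$ used by RR. Then both theorems hold with $C_{N,\delta}/\sqrt{3b}$ in place of $C_{N,\delta}$, and with $\tilde a$ independent of $f_1,\dots,f_\ell$.*

Nothing is lost if $b\ge1/3$. A factor of the same kind appears in equations (S3.7) and (S4.4) of RR, although not in its theorem statements.

## 6 COMPARISON AND DISCUSSION

Our bounds imply the inequalities displayed in RR. Its Theorem 1 ends with a maximum of two terms, of which we need only one. Its Theorem 2 has $2A(\ell-1)\pi_n$ where we have $A(\ell-1)\pi_n$.

Several hypotheses of RR are not needed. These are the Lipschitz condition and lower bound on $K$, the continuity and upper bound on the density, and the growth conditions
$$h_{q(n)}^{2d}\pi_{q(n)}^4q(n)/\log n\to\infty\ \text{ for }\eta_2,\qquad h_{q(n)}^{2d}\pi_n^4q(n)/\log n\to\infty\ \text{ for }\eta_1.\tag{5}$$

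Condition (a) is the meaning RR gives to $M_\delta$ in its discussion. Its formal definition is equality in (3). To derive that formula, in its equation (S3.11), it applies the lower bound of Assumption 5 to blocks of rounds with an arbitrary starting point. This is condition (4). It holds, for example, when $s_j=j$, the delays are identically distributed and $\mathbb E\tau_m\ge a_1q(m)$. It does not follow from Assumption 5, and neither of our repairs can simply be omitted.

**Proposition 2.** *(i) Theorem 1 of RR, with $M_\delta$ defined only by equality in (3), is false for every $\tilde a>0$, even under Assumption 6.*

*(ii) Theorem 2 of RR is false if the bandwidths are restricted only by $h_t\to0$ and (5).*

The rates announced in RR nevertheless survive.

**Corollary 1.** *Let Assumptions 1–5 hold with $q(n)=\sqrt n$, and let $w(h)\le\rho h^\kappa$ with $0<\kappa\le1$. Put $\beta=1/(3+d/\kappa)$, and take $\pi_t\propto t^{-\beta}$ and $h_t\propto t^{-\beta/\kappa}$. For fixed $\delta$, with the probabilities in Theorems 1 and 2,*
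$$R_N(\eta_2)\le Am_0+O\big(N^{1-\beta/2}\sqrt{\log N}\big),\qquad R_N(\eta_1)\le Am_0+O\big(N^{1-\beta/4}\sqrt{\log N}\big).$$

*Remark 1:* These are the tuning rates in Corollaries 1 and 2 of RR, and they violate (5). Removing (5) is therefore needed to deduce those rates from the theorems.

## 7 CONCLUSION

Given the delays, each observed round has a guaranteed chance of contributing to the estimate at a given point. Keeping that chance inside the exponential moment removes the need to study local sample sizes, and treats both strategies at once. The argument relies on the delays being independent of the other randomness. It does not cover delays that depend on arms, covariates or rewards.

## REFERENCES

Anonymous (RR). Regret rates for $\epsilon$-greedy strategies for non-parametric bandits with delayed rewards. Manuscript with supplementary material.

S. Arya and Y. Yang (2020). Randomized allocation with nonparametric estimation for contextual multi-armed bandits with delayed rewards. arXiv:1902.00819.

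S. Arya and Y. Yang (2021). To update or not to update? Delayed nonparametric bandits with randomized allocation. arXiv:2005.13078.

J.-Y. Audibert and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35, 608–633.

P. Auer, N. Cesa-Bianchi and P. Fischer (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 235–256.

B. Bercu and A. Touati (2008). Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability* 18, 1848–1869.

V. H. de la Peña (1999). A general class of exponential inequalities for martingales and ratios. *Annals of Probability* 27, 537–564.

L. Devroye, L. Györfi and G. Lugosi (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

P. Joulani, A. György and C. Szepesvári (2013). Online learning under delayed feedback. *ICML*.

Y. Liu, Y. Chen and L. Huang (2026). Lipschitz bandits with arbitrary feedback delays. arXiv:2608.15036.

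C. McDiarmid (1998). Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*. Springer.

W. Qian and Y. Yang (2016). Kernel estimation and model combination in a bandit problem with covariates. *Journal of Machine Learning Research* 17(149), 1–37.

P. Rigollet and A. Zeevi (2010). Nonparametric bandits with covariates. *COLT*.

S. Vakili, D. Ahmed, A. Bernacchia and C. Pike-Burke (2023). Delayed feedback in kernel bandits. *ICML*.

Y. Yang and D. Zhu (2002). Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. *Annals of Statistics* 30, 100–121.

# Supplementary material

## S1 Proof of Lemmas

*Proof of Lemma 1.* Condition on the delays throughout. If $J$ is nonempty, the estimator is a weighted average with weights $k(X_j)$, where $k=K((x-\cdot)/h_{\tau_n})/c_4$ or $k\equiv1$. In both cases the weights used sum to at least $(c_5/c_4)|J|$, and the bias is at most $w(Lh_{\tau_n})$. So the event in the lemma implies
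$$T_k:=\sum_{j\in J}\big(k(X_j)\epsilon_{ij}-vu\big)\ge0$$
for one of the four fixed functions $k=\pm K((x-\cdot)/h_{\tau_n})/c_4$ and $k\equiv\pm1$. This inequality also holds when $J$ is empty.

Fix one such $k$ and put $\lambda=u/(2v)$, so that $\lambda c\le1/2$. Since $|k|\le1$, Assumption 1 gives
$$\mathbb E\big(e^{\lambda(k(X_j)\epsilon_{ij}-vu)}\mid X_j\big)\le e^{-u^2/2}\Big(1+\frac{\lambda^2v^2}2\sum_{r\ge0}(\lambda c)^r\Big)\le e^{-u^2/2}\Big(1+\frac{u^2}4\Big).$$
As $u\le1$, this is at most $e^{-u^2/4}\le(1+u^2/4)^{-1}\le1-u^2/5$.

Let $W_j=e^{\lambda(k(X_j)\epsilon_{ij}-vu)}$ if $j\in J$, and $W_j=1$ otherwise. Consider any of the $\tau_n$ rounds $j\le n$ with $t_j\le n$. Whether $j\in J$ is determined by $(X_j,I_j)$. Conditioning first on these variables and then using (1), we obtain
$$\mathbb E(W_j\mid\mathcal F_{j-1})\le1-\frac{u^2}5P(j\in J\mid\mathcal F_{j-1})\le\exp\Big(-\frac{u^2}5\min(p_n,\gamma)P_X(U_n(x))\Big).$$
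In all other rounds $W_j=1$. Markov's inequality and successive conditioning give
$$P(T_k\ge0)\le\mathbb E\prod_{j\le n}W_j\le e^{-\mu_n(x)u^2/5}.$$
Summing over the four functions completes the proof. $\square$

*Proof of Lemma 2.* Apply Lemma 1 with $u=u_n(x)$ wherever $e_n(x)<\infty$. Since $X_{n+1}$ is independent of $\mathcal F_n$, we may integrate over $x=X_{n+1}$. By a union bound, outside an event of probability at most $4\ell Ne^{-\Lambda}$,
$$|\hat f_{i,n}(X_n)-f_i(X_n)|\le e_{n-1}(X_n)/2\qquad\text{for all } i\text{ and }2\le n\le N.$$
The gap of $\hat i_n$ at $X_n$ is then at most $e_{n-1}(X_n)$, and hence at most $g_{n-1}(X_n)$. Therefore $R_N\le A\nu+\sum_{n\le N}Z_n$, where
$$Z_n=\mathbf 1\{n>\nu\}\big(g_{n-1}(X_n)\mathbf 1\{I_n=\hat i_n\}+A\,\mathbf 1\{I_n\ne\hat i_n\}\big).$$
The variables $Z_n$ always lie in $[0,A]$, and
$$\mathbb E(Z_n\mid\mathcal F_{n-1})\le\mathbf 1\{n>\nu\}\Big(\int g_{n-1}\,dP_X+A(\ell-1)p_n\Big).$$
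The Azuma-Hoeffding inequality (Lemma S1) finishes the proof. $\square$

## S2 Proof of Theorems

*Proof of Theorems 1 and 2.* It remains to express Lemma 2 in terms of $q(n)$. Let $D$ be a large constant. Every requirement placed on $D$ below is independent of $N$ and $\delta$.

**Step 1: Enough rewards arrive.** Let $n_*\le n_\delta$ be the first $n\ge1$ satisfying the inequality in (2). This number is not random. We may assume $n_*<N$, since all the bounds are trivial when $n_\delta\ge N$.

Because $1\le\Lambda\le2\log(4\ell N/\delta)$, a sufficiently small $\tilde a$ makes $S_{n_*}$ exceed both $\max_{n\le D}S_n$ and $D\Lambda/b$, for all $N$ and $\delta$. Thus $n_*>D$. For large $D$ and all $n\ge n_*$ we have $h_{q(n)}\le1$, so Assumptions 5 and 6 give
$$q(n)\ge S_n\ge D\Lambda,\qquad n\ge\mathbb E\tau_n\ge a_1q(n)\ge50\Lambda.\tag{6}$$
By Lemma S2, the event
$$E=\{\tau_n\ge\tfrac34\mathbb E\tau_n\text{ for all }n_*\le n\le N\}$$
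fails with probability at most $Ne^{-\Lambda}$.

**Step 2: On $E$, we have $\int g_n\,dP_X\le B_n$ for $n_*\le n\le N$.** Here $n>D$ and $\tau_n\ge a_1q(n)/2\ge a_1D/2$. So for large $D$ we have $p_n\le\gamma$ and $Lh_{\tau_n}\le1$. Every window then meets the cube in volume at least $(Lh_{\tau_n})^d$, and
$$\mu_n(x)\ge\underline cL^dS_n(\tau_n)\ge\underline cL^dbS_n.$$
By (6), this gives $u_n(x)\le u_0$ for large $D$. It also gives
$$\frac{c_4v}{c_5}u_n(x)\le\sqrt{\frac{5\cdot2^d}{64b}}\,\frac{C_{N,\delta}}{\sqrt{S_n}}.\tag{7}$$
Subdividing a line segment shows that $w(Lh_{\tau_n})\le\lceil1/b\rceil\,w(Lh_{q(n)})$. Hence $e_n\le\theta B_n$, where $\theta=2^d/b$.

Let $\psi(r)=P_X(0<\Delta_i\le r\text{ for some }i)$. The definition of $g_n$ yields
$$\int g_n\,dP_X\le\theta B_n\,\psi(\theta B_n).$$
The sets defining $\psi(r)$ decrease to the empty set as $r\downarrow0$, so $\psi(r)\to0$. By (6) and uniform continuity, $\sup_{n\ge n_*}B_n\to0$ as $D\to\infty$, uniformly in $N$ and $\delta$. Thus $\theta\psi(\theta B_n)\le1$ for large $D$, as required.

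**Step 3: Apply Lemma 2.** We may assume $\delta\le1/2$. Put $\delta'=\delta$ for $\eta_1$ and $\delta'=\delta/2$ for $\eta_2$, and let $z=\sqrt{(N/2)\log(1/\delta')}$. By (6), $N\ge50\log(1/\delta')$. Therefore $z>1$, and
$$e^{-2(z-1)^2/N}\le\delta'e^{4z/N}\le\delta'e^{0.4}<\tfrac32\delta'.$$
Also $(4\ell+1)Ne^{-\Lambda}\le3\delta/8$. Take $\nu=n_\delta+1$ and $y=z-1$ in Lemma 2. Outside an event of probability at most $3\delta/8+3\delta'/2$, the event $E$ holds and
$$R_N<An_\delta+\sum_{n=n_\delta+1}^N\big(B_n+A(\ell-1)p_n\big)+Az.\tag{8}$$
When $n_\delta<N$, the inequality is strict because the positive term $B_N$ has not been used.

Since $15\delta/8<2\delta$, this proves Theorem 2. Since $\pi_{\tau_n}\le\pi_{3\mathbb E\tau_n/4}$ on $E$, it also proves the last assertion of Theorem 1.

**Step 4: The term involving $M_\delta$.** Write $M=M_\delta$. We use the inequalities
$$\tau_{n_\delta+k}\ge k/M\qquad(1\le k\le N-n_\delta).\tag{9}$$

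Under (a), they hold with probability at least $1-\delta$. Indeed, the $k$ numbers $\tau_{n_\delta+1},\dots,\tau_{n_\delta+k}$ lie in $\{1,\dots,\tau_{n_\delta+k}\}$, and each value occurs at most $M$ times.

Under (b), they hold on $E$. Condition (4) gives $a_1q(m)\le m$, so Bernoulli's inequality and (3) give $a_1q(m)\ge1-\delta\ge3/4$. The rounds $j\le n-m$ contain at least $n/m-2$ disjoint blocks of length $m$. Summing (4) over these blocks gives $\mathbb E\tau_n\ge\frac32(n/M-1)$. On $E$, it follows from (6) that
$$\tau_n\ge\tfrac34\mathbb E\tau_n\ge\tfrac23\mathbb E\tau_n+1\ge n/M\qquad(n_*\le n\le N).$$

For $n_\delta<N$, monotonicity of $\pi$ and (9) now give
$$\sum_{n=n_\delta+1}^N\pi_{\tau_n}\le\int_0^{N-n_\delta}\pi_{\lceil s/M\rceil}\,ds\le M\sum_{t=1}^{\tau_N}\pi_t.$$
Finally, Lemma S1 applied to the independent indicators $\mathbf 1\{t_j\le N\}$ shows that $\tau_N\le N^*(\delta)$ with probability at least $1-\delta$. Substituting in (8) proves Theorem 1, since the total failure probability is at most
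$$\tfrac38\delta+\tfrac34\delta+2\delta=\tfrac{25}8\delta<\tfrac{32}9\delta.\qquad\square$$

## S3 Proof of Propositions and Corollary

*Proof of Proposition 1.* The choice of $D$ depended on the $f_i$ only through the last paragraph of Step 2, which we now replace. If $U_n(x)$ lies inside the cube, then (7) holds without the factor $2^d$. For large $D$, the remaining points $x$ lie in a boundary strip of $P_X$-measure at most $2^{-d/2}$. Therefore
$$\int g_n\,dP_X\le\int e_n\,dP_X\le2\Big(w(Lh_{q(n)})+2\sqrt{\frac5{64b}}\,\frac{C_{N,\delta}}{\sqrt{S_n}}\Big).$$
Since $2\sqrt{5/(64b)}\le1/\sqrt{3b}$, Steps 3 and 4 give the claim. $\square$

*Proof of Proposition 2.* Take $\ell=2$, $d=1$, uniform covariates, standard normal errors, $K(u)=(1-|u|)_+$, $L=1$ and $s_j=j$. Let $f_1\equiv0$, $f_2\equiv1$ and $\pi_t=t^{-1/8}/2$. Then $A=1$, $w\equiv0$, and $R_N$ counts the plays of arm 1. In both examples, $m_0$ is finite almost surely.

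(i) Take $t_j=j^2$, so that $\tau_n=\lfloor\sqrt n\rfloor$. Take $q(n)=\sqrt n$, $a_1=1/2$ and $h_t=\pi_t$. All hypotheses of Theorem 1 of RR hold, as does Assumption 6. Equality holds in (3) for $M_\delta=32$ and $\delta=(7/8)^{16}<1/8$, so the claimed probability exceeds $1/2$.

Here $S_n=n^{3/8}/4$ and $N^*(\delta)=O(\sqrt N)$. For any fixed $\tilde a$, we have $n_\delta\le m_0+O((\log N)^{8/3})$. The bound of RR, including its final maximum, is thus at most $m_0+O(N^{13/16}\sqrt{\log N})$.

However, by (1), each round up to $N$ plays arm 1 with conditional probability at least $N^{-1/16}/2$. Lemma S1 gives
$$P\big(R_N\le N^{15/16}/4\big)\le\exp(-N^{7/8}/8).$$
So the probability that the claimed bound holds tends to zero.

(ii) Take no delays, and let $q(n)$ be the largest power of two not exceeding $n$. Put $h_t=t^{-1/8}$ when $t$ is a power of two, and $h_t=e^{-t}$ otherwise. Condition (5) holds, and for fixed $\delta<1/2$ and $\tilde a$ the claimed bound is $o(N)$ almost surely.

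If $n$ is not a power of two, the window $U_n(X_{n+1})$ contains an earlier covariate with probability at most $2ne^{-n}$. Otherwise both estimates take the default value, and $\hat i_{n+1}=1$. The expected number of plays of arm 2 after $m_0$ is therefore at most $O(\log N)+\sum_{n\le N}\pi_n=o(N)$. Hence $R_N/N\to1$ in probability. $\square$

*Proof of Corollary 1.* We have $S_n\asymp n^\beta$ for $\eta_2$ and $S_n\asymp n^{\beta/2}$ for $\eta_1$. So Assumption 6 holds, and $n_\delta-m_0$ is bounded by a constant times a power of $\log N$. Moreover, $w(Lh_{q(n)})$, $\pi_{3\mathbb E\tau_n/4}$ and $\pi_n$ are all $O(n^{-\beta/2})$. Summing the terms in Theorem 2 and in the last assertion of Theorem 1 gives the result. $\square$

## S4 Appendix: Concentration inequalities

The proofs use two standard inequalities, both found in McDiarmid (1998).

**Lemma S1** (Azuma-Hoeffding). *Let $Z_1,\dots,Z_N\in[0,A]$ be adapted to a filtration $(\mathcal G_n)$. For $y>0$ and either choice of sign,*
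$$P\Big(\pm\sum_{n=1}^N\big(Z_n-\mathbb E(Z_n\mid\mathcal G_{n-1})\big)\ge Ay\Big)\le e^{-2y^2/N}.$$

**Lemma S2** (Chernoff). *If $T$ is a finite sum of independent indicators, then $P(T\le\frac34\mathbb ET)\le e^{-\mathbb ET/32}$.*
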